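# The Price of Passive Data Collection in Discounted Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When the logging policy must be approved before any data is seen, learning in a Markov decision process (MDP) becomes exponentially expensive. Xiao et al. (2022) proved this, but for discounted problems their lower and upper bounds can be exponentially far apart. We remove this exponential gap. Consider MDPs with $S$ states, $A$ actions and discount factor $\gamma$. Let $h=\log_{1/\gamma}\frac{2}{(1-\gamma)\varepsilon}$ and $K=\min(S-1,\lceil h\rceil)$. When $A\gamma^2\ge 3/2$, we show that
$$\tilde\Theta\left(\frac{(S-K+\ln(1/\delta))\,A^K\gamma^{2(K-1)}}{(1-\gamma)^2\varepsilon^2}\right)$$
episodes are necessary and sufficient to find an $\varepsilon$-optimal memoryless policy. The exception is when $h<S-1$ is close to an integer, where a factor $A\gamma^2$ remains. We give corresponding bounds for all values of $A\gamma^2$ and for the number of transitions. We also answer negatively the open question of whether the uniform policy is an optimal logging policy: for long horizons, every memoryless logging policy is exponentially worse than a mixture.

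## 1 Introduction

In batch reinforcement learning (RL), a learner must produce a good policy from trajectories recorded under a logging policy. If the logging policy is fixed without knowledge of the system, the learner has two decisions to make: how to log, and how to turn the log into a policy. We ask how much data is needed when both decisions are made optimally.

Most of the theory addresses only the second decision and expresses its guarantees through a coverage coefficient. The joint problem was formulated by Xiao et al. (2022). Write $L=1/(1-\gamma)$ and $\ell=\ln(1/\delta)$. Their Theorems 1 and 5 place the number of episodes between
$$\Omega\big(A^{\min(S-1,H_1+1)}\ell\big)\qquad\text{and}\qquad \tilde O\big(S^3A^{\min(S,H_2)+2}L^4\ell/\varepsilon^2\big).$$
At a common accuracy $\varepsilon$, the two horizons are $H_1\approx\log_{1/\gamma}\frac1{2\varepsilon}$ and $H_2\approx\log_{1/\gamma}\frac{8L}{\varepsilon}$. With many states, the bounds therefore differ by a factor $A^{\Theta(L\ln L)}$. With few states, the lower bound stops growing as $\varepsilon\to0$. Their upper bound logs with a mixture of deterministic policies, and they ask whether the uniform policy would do equally well.

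We first determine the rate. The exponent is $\min(S-1,\lceil h\rceil)$, where $2L\gamma^h=\varepsilon$. Each level of the exponent costs $A\gamma^2$, so the exponential growth disappears when $A\gamma^2\le1$. The factor in front counts only the states that remain after those used in the exponent. If transitions are counted in place of episodes, the rate for small $\varepsilon$ and $A\gamma^2\geq 3/2$ is
$$\tilde\Theta\big(A^S\gamma^{2(S-1)}L^3\ell/\varepsilon^2\big).$$
A difficulty in proving such results is that doubling $\varepsilon$ moves $h$ by about $L\ln 2$. The usual constant-factor losses in accuracy would thus change the answer exponentially.

We then show that it matters when the logging policy randomizes. If it draws a fresh action at every visit, the best base of the exponential for small $\varepsilon$ is about $(A-1)L/4$. If it draws a deterministic policy once per episode, the base is $A\gamma^2$. So the most common way of generating exploratory data can be far from the best passive design.

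## 2 Notation and Background

An MDP has $S\ge2$ states and $A\ge2$ actions. A kernel $Q(\cdot|s,a)$ gives the joint law of the reward and the next state. We write $P$ for the transition kernel and $r$ for the mean reward. As in Xiao et al. (2022), $r$ takes values in $[-1,1]$ and the reward noise is 1-subgaussian. Both $P$ and $r$ are unknown.

A *memoryless* policy maps states to distributions over actions. A *deterministic* policy maps states to actions. A *mixture* draws one of finitely many memoryless policies at the start of each episode. The *uniform policy* gives every action probability $1/A$. The *uniform mixture* draws one of the $A^S$ deterministic policies uniformly.

For $\gamma\in(0,1)$, an initial distribution $\mu$ and a possibly history-dependent policy $\pi$, let
$$\nu^\pi(s,a)=\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(S_t=s,A_t=a),\qquad v^\pi(\mu)=\langle\nu^\pi,r\rangle .$$
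The optimal value functions are $v^*$ and $q^*$. The discounted value of the first $T$ rewards is $v_T^\pi$.

Throughout, $0<\varepsilon\le L$ and $0<\delta\le1/12$. We put $\Xi=\ln(SAL^2/\varepsilon)$ and $c_0=1/12000$. We also fix an arbitrary $\theta\in(0,1/2]$, for example $\theta=0.01$. Constants in $O,\Omega,\Theta$ depend only on $\theta$ and are not optimized. A tilde hides a factor of at most $\Xi^4$.

## 3 Batch Policy Optimization

A *design* consists of a mixture logging policy and a list of $m$ episode lengths with sum $n$. Episodes are independent and start from $\mu$. The design and the algorithm may depend on $\mu$, but not on the MDP.

**Definition 1 (Sound algorithm).** A policy $\pi$ is $\varepsilon$-optimal if $v^\pi(\mu)>v^*(\mu)-\varepsilon$. An algorithm is *sound* for a design if, in every MDP, its output is $\varepsilon$-optimal with probability greater than $1-\delta$.

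The *episode complexity* $m^*$ is the least $m$ such that every $\mu$ admits a design with $m$ episodes and a sound algorithm with memoryless output. The *transition complexity* $n^*$ is defined in the same way with $n$ in place of $m$. We indicate when a lower bound also holds for history-dependent outputs.

The rates are expressed through
$$f(k)=\frac{(S-k+\ell)A^k\gamma^{2(k-1)}L^2}{\varepsilon^2},\qquad \Phi(K)=\max_{1\le k\le K}f(k),$$
and the horizons
$$h=\frac{\ln(2L/\varepsilon)}{\ln(1/\gamma)},\qquad H_-=\max\{1,\lceil h-\theta\rceil\},\qquad H_+=\lceil h+\theta\rceil .$$
Since $\ell>2$, for $k<S$ we have
$$\tfrac23A\gamma^2f(k)\le f(k+1)\le A\gamma^2f(k).\tag{1}$$
Hence $\Phi(K)=f(K)$ if $A\gamma^2\ge3/2$, and $\Phi(K)=f(1)$ if $A\gamma^2\le1$.

## 4 Lower Bounds

Our first result applies to every design. All theorems are proved in the appendix.

**Theorem 1 (Lower bound for policy-induced data).** If $\varepsilon\le c_0L$, then
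$$m^*=\Omega\big(\Phi(\min(S-1,H_-))\big),\qquad n^*=\Omega\big(L\,\Phi(\min(S-1,H_-))\big).$$
If $\varepsilon\le c_0\gamma^{S-1}L$, then also $n^*=\Omega(L\,\Phi(S))$. These bounds hold for history-dependent outputs as well, provided that $\varepsilon\le c_0\gamma^{S-1}L$ or $S\ge h+5+2\log_2L$.

The hard instances place a layer of states behind a combination lock. In one family, the learner must detect a small change at many states of the layer. In the other, it must keep choosing the right action as it moves around the layer. Failure in the second family forfeits almost all the remaining reward, which lets us locate the exponent.

Next, consider memoryless logging. For $\gamma\ge3/4$, define
$$\kappa=(A-1)\gamma L\ge3,\qquad \Lambda(g)=\kappa g-(\kappa-1)g^2,\qquad \Lambda_*=\max_g\Lambda(g)=\frac{\kappa^2}{4(\kappa-1)} .$$
Note that $\Lambda(\gamma)=A\gamma^2$, whereas $\Lambda_*>\kappa/4$.

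**Theorem 2 (Memoryless logging).** Let $S\ge4$, $\gamma\ge3/4$, $0<g\le\gamma$ and $\varepsilon\le\gamma Lg^{S-3}/8$. There is an initial distribution for which, under any memoryless logging policy, any sound algorithm needs
$$\Omega\big(A\,\Lambda(g)^{S-3}L^2\ell/\varepsilon^2\big)$$
episodes. This holds for all episode lengths and for history-dependent outputs. If $\varepsilon\le\gamma L2^{-S}$, it holds with $\Lambda_*$ in place of $\Lambda(g)$.

## 5 Upper Bounds

Our algorithm uses $m$ episodes of length $T$ from the uniform mixture and a tolerance $\zeta$. Let $N(s,a)$ be the visit counts. Let $(\hat P,\hat r)$ be the empirical model, with $\hat r$ clipped to $[-1,1]$ and arbitrary valid values at unvisited pairs. Put
$$\lambda=2S+2\ln(16SAn/\delta),\qquad \beta(s,a)=\min\big\{2,\sqrt{\lambda/N(s,a)}\big\},$$
with $\beta=2$ at unvisited pairs. Each deterministic policy $\pi$ is evaluated as follows.

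1. Compute $\hat\Gamma(\pi)=\hat{\mathbb E}^\pi\sum_{t<T}\beta(S_t,A_t)$ in the empirical model. If $L\hat\Gamma(\pi)\le\zeta/3$, call $\pi$ *certified* and use the plug-in value $\hat v^\pi_T(\mu)$.
2. Otherwise, use the average over episodes of
$$X^\pi=\sum_{t<T}\gamma^t\omega_tR_t,\qquad \omega_t=A^{D_t}\,\mathbb I\{A_u=\pi(S_u)\text{ for all }u\le t\},$$
where $D_t$ is the number of distinct states among $S_0,\dots,S_t$.

The algorithm returns a policy with the largest estimate. We make no claim of computational efficiency.

**Theorem 3 (Upper bound).**

(a) For suitable $\zeta$ and $T=O(L\Xi)$, the algorithm is sound with $\tilde O(\Phi(\min(S,H_+)))$ episodes. Hence $n^*=\tilde O(L\,\Phi(\min(S,H_+)))$.

(b) A slightly perturbed mixture and one additional long episode give $m^*=\tilde O(\Phi(\min(S-1,H_+)))$.

The key observation is that few policies can be badly covered, because the logging occupancy is the average of the occupancies of all deterministic policies. Only $A^{S-K}$ policies, up to a polynomial factor, can be uncertified, where $K$ is the exponent. The union bound in step 2 therefore costs $S-K$ in place of $S$.

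Theorems 1 and 3, together with (1) and $H_+\le H_-+1$, give the main result.

**Corollary 1 (Minimax rates).** Let $\varepsilon\le c_0L$ and $K=\min(S-1,\lceil h\rceil)$. Call $h$ *separated* if its distance from the integers exceeds $\theta$.

1. If $h\ge S-1$ or $h$ is separated, then $m^*=\tilde\Theta(\Phi(K))$.
2. If $h<S-1$ is separated, then $n^*=\tilde\Theta(L\Phi(K))$.
3. If $\varepsilon\le c_0\gamma^{S-1}L$, then $n^*=\tilde\Theta(L\Phi(S))$.
4. In all cases, the lower and upper bounds on each of $m^*$ and $n^*$ differ by a factor $\tilde O(\max\{1,A\gamma^2\})$.

In particular, both complexities are $\tilde\Theta(A(S+\ell)/\varepsilon^2)$ when $A\gamma^2\le1$.

Our last theorem shows that the base $\Lambda_*$ in Theorem 2 is exact.

**Theorem 4 (The uniform policy).** Let $\gamma\ge3/4$. Under the uniform logging policy, returning an optimal deterministic policy of the empirical model is sound with
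$$\tilde O\big(S^2(S+\ell)AL^4\Lambda_*^{S-1}/\varepsilon^2\big)$$
episodes of length $O(S\Xi)$.

**Remark 1.** The separation between the two designs also holds at constant relative accuracy. Take $S\ge6$, $L\ge2S$ and $\varepsilon=L/32$. Then $g=2^{-1/(S-3)}\le\gamma$, and Theorem 2 shows that memoryless logging needs
$$\Omega\Big(A\ell\,\big(1+\tfrac{\kappa\ln2}{S-3}\big)^{S-3}\Big)$$
episodes. The uniform mixture needs only $\tilde O(A^S\ell)$. For fixed $S$ and $A$, the lower bound grows as $L^{S-3}$, while the bound in Theorem 5 of Xiao et al. (2022) grows as $L^2$ up to logarithms. That bound therefore cannot hold for the uniform policy, which answers their question.

## 6 Related Work

The closest work is Xiao et al. (2022). The problem, the use of combination locks (Whitehead, 1991) against a fixed logging policy, the uniform mixture and the counting behind our Lemma 1 are theirs. Their lower bound also applies to deterministic transitions and never restricts the output, whereas ours uses stochastic transitions. Our first family of instances incorporates the slowly terminating loop of Azar et al. (2013).

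Rashidinejad et al. (2021) and Li et al. (2024) study policy optimization under a given concentrability coefficient $C^*$. Li et al. obtain the minimax rate $SC^*L^3/\varepsilon^2$, up to logarithms, for independent transitions. Substituting the worst-case ratio $A^S$ of the uniform mixture gives $SA^SL^3/\varepsilon^2$. For $A\gamma^2\ge3/2$, this exceeds $L\Phi(S)$ by a factor $S\gamma^{-2(S-1)}$, up to logarithms. The lower bounds in these papers choose the data distribution adversarially, so they do not apply to the design problem. Zanette (2021) proves exponential lower bounds that arise from linear function approximation.

Learning from random action sequences at a cost of $A^H$ times the complexity of the policy class goes back to Kearns et al. (1999); see also Jia et al. (2023). Step 2 of our algorithm is per-decision importance sampling (Precup et al., 2000). Thomas and Brunskill (2016) and Wang et al. (2017) combine importance sampling with a model to reduce variance. We combine them to reduce the number of policies in a union bound.

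The advantage of committing to a random policy over randomizing at each step is a familiar theme in online exploration (Osband et al., 2019). Our Lemma 2, which determines its size in the passive setting, is related in spirit to the theorem that Erlang distributions are the least variable hitting times (Aldous and Shepp, 1987; O'Cinneide, 1991).

## 7 Conclusion

We have determined the cost of passive data collection in discounted MDPs up to logarithmic factors, apart from two boundary regimes, and shown that memoryless logging is exponentially suboptimal. A factor $\max\{1,A\gamma^2\}$ remains when $h$ is near an integer. For transitions, it also remains when $S$ is within $O(L)$ of $h$. In that range of $S$, Theorem 1 is proved only for memoryless outputs, and we do not know the rate for history-dependent ones. We have not treated the finite-horizon criterion.

# Appendix

## A Comparing the Logging Policies with a Target Policy

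**Lemma 1 (Uniform mixture).** Let $\pi$ be deterministic, and let $F$ be an integrable function of the first $t+1$ transitions. Under the uniform mixture, $\mathbb E[\omega_tF]=\mathbb E^\pi[F]$.

*Proof.* If the first $t+1$ actions agree with $\pi$, exactly $A^{S-D_t}$ deterministic policies are consistent with them. The likelihood of these transitions under the mixture is thus $A^{-D_t}$ times their likelihood under $\pi$. ∎

The uniform policy imitates a deterministic policy for $t$ steps with probability $A^{-t}$. This motivates the next lemma.

**Lemma 2 (Hitting times).** Let $\gamma\ge3/4$. Let $\tau$ be the hitting time of a state $y$ in a Markov chain $(X_t)$ on $S$ states, with any initial distribution. Then
$$\mathbb E[A^{-\tau}]\ge\Lambda_*^{1-S}\,(\mathbb E[\gamma^\tau])^2 .$$

*Proof.* Let $V(x)=\mathbb E_x[\gamma^\tau]$, and let $v_1<\dots<v_j=1$ be its positive values, so that $j\le S$. Define a continuous piecewise linear function $\phi$ on $[0,\infty)$ as follows. It starts at $\phi(0)=0$ and is linear and increasing on $[0,v_1]$. On $[v_i,v_{i+1}]$ its slope is $\kappa\phi(v_i)/v_i$, where $v_{j+1}=\infty$. Rescale so that $\phi(1)=1$.

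Since $\kappa\ge1$, the ratios $\phi(v_i)/v_i$ are nondecreasing, so $\phi$ is convex. For $i<j$ and $g=v_i/v_{i+1}$,
$$\frac{\phi(v_{i+1})/v_{i+1}^2}{\phi(v_i)/v_i^2}=g^2\big(1+\kappa(1/g-1)\big)=\Lambda(g)\le\Lambda_* .$$
As $\Lambda_*\ge1$, it follows that $\phi(V(x))\ge\Lambda_*^{1-S}V(x)^2$ for all $x$.

For $x\ne y$ we have $\mathbb E_xV(X_1)=V(x)/\gamma$. If $V(x)>0$, Jensen's inequality and the right tangent at $V(x)$ give
$$\mathbb E_x\phi(V(X_1))\ge\phi(V(x)/\gamma)\ge\big(1+\kappa(1/\gamma-1)\big)\phi(V(x))=A\,\phi(V(x)).$$
The same inequality is trivial if $V(x)=0$. Thus $A^{-(t\wedge\tau)}\phi(V(X_{t\wedge\tau}))$ is a bounded submartingale with limit $A^{-\tau}$. Hence $\mathbb E A^{-\tau}\ge\Lambda_*^{1-S}\,\mathbb E[V(X_0)^2]$, and Jensen's inequality finishes the proof. ∎

## B Lower Bound Proofs

We use four standard facts (Tsybakov, 2009, Chapter 2; Lattimore and Szepesvári, 2020, Chapters 14–15).

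- *Chain rule.* Under a common design, the relative entropy between the data distributions of two MDPs is $\sum_{s,a}\mathbb E[N(s,a)]\,\mathrm{KL}(Q(\cdot|s,a),Q'(\cdot|s,a))$.
- *Bernoulli bound.* $\mathrm{KL}(\mathrm{Ber}(a),\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$.
- *Bretagnolle–Huber.* If a test between two distributions has both error probabilities at most $\delta$, their relative entropy is at least $\ln\frac1{4\delta}$.
- *Assouad.* Consider distributions indexed by sign vectors, and suppose that flipping coordinate $s$ always gives relative entropy at most $I_s$. Then every estimator has worst-case expected Hamming error at least $\frac12\sum_s(1-\sqrt{I_s/2})$.

### B.1 Small differences behind a lock

**Proposition 1.** Let $1\le k\le S$ and $\varepsilon\le2c_0\gamma^{k-1}L$. For some $\mu$, every design that admits a sound algorithm, with any kind of output, has $n=\Omega(Lf(k))$. If $k<S$, it also has $m=\Omega(f(k))$.

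*Proof.* **The instances.** Take chain states $s_1,\dots,s_{k-1}$ and a layer $W$ of $w=\max(S-k,1)$ states. If $k<S$, the remaining state $z$ is absorbing. If $k=S$, put $z=s_1$. The initial state is $s_1$ if $k\ge2$ and is uniform on $W$ if $k=1$. Set
$$p=\frac1{2L},\qquad \alpha=\frac{700\,\varepsilon}{\gamma^{k-1}L}\le\frac18 .$$

Each chain or layer state $s$ has a special action $c_s$, chosen below. In the chain, this action moves forward, and from $s_{k-1}$ it moves to a uniform state of $W$. At $s_1$ the move succeeds only with probability $p$, and otherwise the state remains $s_1$. All other chain actions lead to $z$. Rewards outside $W$ are zero.

For $\sigma\in\{\pm1\}^W$, the MDP $M_\sigma$ behaves as follows at $s\in W$. With probability
$$p_{s,a}=p\,(1-\alpha\sigma_s\mathbb I\{a=c_s\}),$$
action $a$ leads to $z$ with reward 0. Otherwise it leads to a uniform state of $W$ with reward 1. Under any policy, $S_t$ is uniform on $W$ given $S_t\in W$.

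**Values.** Let $\bar v$ be the average of $v^*$ over $W$. Using non-special actions shows that
$$\bar v\ge\frac{1-p}{1-\gamma(1-p)}\ge L/2.$$
For $k\ge2$ we have $v^*(s_1)=\gamma^{k-1}\bar v/(2+\gamma)$. So in all cases $v^*(\mu)\ge\gamma^{k-1}L/6$ and $v^*(z)\le\bar v/3$. On $W$,
$$q^*(s,a)=\gamma v^*(z)+(1-p_{s,a})\big(1+\gamma\bar v-\gamma v^*(z)\big).$$
The last factor is at least $1+\gamma L/3\ge L/3$.

Let $B_\sigma$ be the set of suboptimal pairs in the layer. It contains $(s,c_s)$ if $\sigma_s=-1$, and all other pairs at $s$ if $\sigma_s=1$. Each such pair has $v^*(s)-q^*(s,a)\ge\alpha/6$. The identity
$$v^*(\mu)-v^\pi(\mu)=\sum_{s,a}\nu^\pi(s,a)\big(v^*(s)-q^*(s,a)\big)$$
then shows that an $\varepsilon$-optimal policy has $\nu^\pi(B_\sigma)\le6\varepsilon/\alpha$.

**Claim.** No policy is $\varepsilon$-optimal in both $M_\sigma$ and $M_{\sigma'}$ if $\sigma$ and $\sigma'$ differ in at least $w/4$ coordinates.

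Suppose that $\pi$ is. Let $\nu,\nu'$ be its occupancies in the two MDPs, and let $\nu_W$ be the mass of $\nu$ on the layer. Rewards occur only in $W$, so $\nu_W\ge v^*(\mu)-\varepsilon\ge\gamma^{k-1}L/7$.

Couple the two trajectories so that each step in $W$ separates them with probability at most $2\alpha p$. For every set of pairs $B$, this gives
$$|\nu(B)-\nu'(B)|\le2\alpha pL\,\nu_W=\alpha\nu_W .$$
The union $B_\sigma\cup B_{\sigma'}$ contains all pairs at the states where the signs differ. Therefore
$$\nu_W/4\le\nu(B_\sigma)+\nu(B_{\sigma'})\le12\varepsilon/\alpha+\alpha\nu_W .$$
Hence $\nu_W\le96\varepsilon/\alpha<\gamma^{k-1}L/7$. This contradiction proves the claim.

Given a sound algorithm, let $\hat\sigma$ be any sign vector for which its output is $\varepsilon$-optimal, or an arbitrary vector if there is none. By the claim, $\hat\sigma$ has Hamming error below $w/4$ with probability at least $1-\delta$. Its expected error is at most $w/4+\delta w\le w/3$.

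**Information.** Let the logging mixture have components $\pi_j$ with weights $u_j$. Put
$$y_j=\prod_{i<k}\pi_j(c_{s_i}|s_i),\qquad x_s=\sum_ju_jy_j\pi_j(c_s|s)\quad(s\in W).$$
For uniformly random special actions, each $x_s$ has mean $A^{-k}$. Fix special actions with $\frac1w\sum_sx_s\le A^{-k}$. This choice does not depend on $\sigma$.

For $k\ge2$, policy $\pi_j$ enters $W$ from the chain at a given time with probability at most $py_j$. Each step in $W$ leaves it with probability at least $p/2$. Summing over the last entry time gives $\mathbb P^{\pi_j}(S_t\in W)\le2y_j$. If $k<S$, the layer is entered at most once, with probability at most $y_j$, so $\sum_t\mathbb P^{\pi_j}(S_t\in W)\le4Ly_j$. Both bounds also hold for $k=1$, where $y_j=1$.

It follows that $\mathbb EN(s,c_s)\le Mx_s/w$ with $M=2n$. When $k<S$, the same holds with $M=4Lm$.

By the Bernoulli bound, one observation of $(s,c_s)$ contributes relative entropy at most $6\alpha^2/L$. We may thus take $I_s=6\alpha^2Mx_s/(Lw)$, and
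$$\sum_sI_s\le I:=6\alpha^2MA^{-k}/L .$$
Assouad's inequality and concavity give $w/3\ge\frac w2(1-\sqrt{I/(2w)})$, so $I\ge2w/9$. The estimator also tests $\sigma=\mathbf 1$ against $\sigma=-\mathbf 1$ with errors at most $\delta$, so $I\ge\ln\frac1{4\delta}$. Hence $I=\Omega(w+\ell)$, which gives $M=\Omega(Lf(k))$. ∎

### B.2 Losing almost all the remaining reward

**Proposition 2.** Let $2\le J\le A$ and $2\le k<S$ be integers, and let $\varepsilon\le2L\gamma^{k-1+80/J}$. Suppose that the output is memoryless or that $S-k\ge4+2\log_JL$. For some $\mu$, any sound algorithm needs $\Omega(J^{-2}(S-k+\ell)A^k)$ episodes of length at least $k$.

*Proof.* **The instances.** Take a chain $s_1,\dots,s_{k-1}$, a layer $W$ of $w=S-k$ states and an absorbing state $z$. Episodes start at $s_1$. The special action $c_s$ moves forward along the chain with certainty. From $s_{k-1}$ and from $W$, it moves to a uniform state of $W$. Other actions lead to $z$. Special actions in $W$ have reward $+1$, and all other rewards are $-1$.

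Let $G$ be the number of positive rewards on a trajectory. Then
$$v^*(\mu)-v^\pi(\mu)=2L\gamma^{k-1}\,\mathbb E^\pi[\gamma^G].\tag{2}$$

We randomize the instance independently across states. In the chain, $c_s$ is uniform. For $s\in W$, draw a uniform set $C_s$ of $J$ actions and then draw $c_s$ uniformly from $C_s$.

**What the data reveal.** Call $s\in W$ *touched* if the data contain an action from $C_s$ at $s$. Let $\mathcal E$ be the event that at most $w/(4J)$ states are touched. Let $m$ count the episodes of length at least $k$, since shorter ones touch nothing.

At an episode's first visit to a state, the action is independent of the random choices made for that state. The episode thus acts at a $d$-th distinct layer state with probability at most $A^{-(k-1)-(d-1)}$. Given this, it touches that state with probability $J/A$, and otherwise it falls into $z$. So an episode touches at most $2JA^{-k}$ states in expectation. Markov's inequality gives
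$$\mathbb P(\mathcal E)\ge1-8J^2mA^{-k}/w.\tag{3}$$

Given all the special actions and sets, the $m$ episodes are independent and have a common probability $x$ of touching any state. Here $\mathbb Ex=JA^{-k}\le1/2$. Jensen's inequality gives
$$\mathbb P(\mathcal E)\ge\mathbb E(1-x)^m\ge\exp(-2JmA^{-k}).\tag{4}$$

Now condition on the data, the output $\pi$, the sets $C_s$, and all special actions except those of untouched layer states. The likelihood of the data does not depend on the remaining $c_s$. They are therefore independent and uniform on their sets. Put $\rho_s=1$ for touched states and $\rho_s=1/J$ for untouched ones. On $\mathcal E$, the average of the $\rho_s$ is at most $\rho:=5/(4J)\le5/8$.

**Claim.** On $\mathcal E$, we have $\mathbb E^\pi[\gamma^G]\ge\gamma^{80/J}$ with conditional probability at least $1/6$.

*Memoryless output.* The quantity $y=\frac1w\sum_{s\in W}\pi(c_s|s)$ has conditional mean at most $\rho$. With probability at least $1/6$, therefore, $y\le6\rho/5\le3/4$. In that case $\mathbb E^\pi G\le y/(1-y)\le6/J$, and Jensen's inequality proves the claim.

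*Arbitrary output.* Draw the successive layer states $X_0,X_1,\dots$ in advance, independently and uniformly. Let $d_t$ be the number of distinct states among $X_0,\dots,X_t$. Given these states, and averaging over the remaining special actions, the probability that $G>t$ is at most $\prod_{s\in\{X_0,\dots,X_t\}}\rho_s$.

Given $d_t=d$, the set in this product is a uniform $d$-subset of $W$. By Maclaurin's inequality, the mean of the product is at most $\rho^d$.

Let $G'=|\{t<G:d_t<w\}|$ and $Z=\{G\ne G'\}$. For $d<w$, the expected number of times $t$ with $d_t=d$ is $w/(w-d)\le d+1$. So the conditional mean of $\mathbb E^\pi G'$ is at most
$$\sum_{d\ge1}(d+1)\rho^d\le10\rho .$$
The event $Z$ requires a correct action at every layer state, so the conditional mean of $\mathbb P^\pi(Z)$ is at most $\rho^w$. Since $\rho\le J^{-2/3}$, the assumption on $w$ gives $\rho^w\le\rho/(4L)$.

By Markov's inequality, with probability at least $1/3$ we have both $\mathbb E^\pi G'\le30\rho$ and $\mathbb P^\pi(Z)\le3\rho/(4L)\le1/2$. Jensen's inequality conditional on $Z^c$ then gives
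$$\mathbb E^\pi[\gamma^G]\ge(1-\rho/L)\,\gamma^{60\rho}\ge\gamma^{61\rho}\ge\gamma^{80/J},$$
where we used $\gamma^\rho\le1-\rho(1-\gamma)$. This proves the claim.

By (2) and the claim, soundness forces $\mathbb P(\mathcal E)\le6\delta\le1/2$. Now (3) gives $m\ge wA^k/(16J^2)$, and (4) gives $m\ge\frac{A^k}{2J}\ln\frac1{6\delta}$. ∎

### B.3 Proof of Theorem 1

Fix $k\le\min(S-1,H_-)$. We show that $m^*=\Omega(f(k))$ and $n^*=\Omega(Lf(k))$. If $\varepsilon\le2c_0\gamma^{k-1}L$, this is Proposition 1.

Otherwise, $f(k)=O((S-k+\ell)A^k)$. Also $\gamma^{k-1}<1/2$, because $\varepsilon\le c_0L$. Hence $k\ge2$, and Bernoulli's inequality gives $k>L/2$. Since $k\le\lceil h-\theta\rceil$, we have $\varepsilon=2L\gamma^h\le2L\gamma^{k-1+\theta}$. Put $J_0=\lceil80/\theta\rceil$.

- If $A\ge J_0$, apply Proposition 2 with $J=J_0$. It requires $\Omega(f(k))$ episodes, each longer than $L/2$.
- If $A<J_0$ and $k\ge42$, apply it with $J=2$ and depth $k-40$. This loses only constants, since $A^{40}\le J_0^{40}$ and $k-40\ge k/21$.
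- If $A<J_0$ and $k\le41$, then $f(k)\le J_0^{40}f(1)$, and Proposition 1 applies at depth 1.

If $\varepsilon\le c_0\gamma^{S-1}L$, Proposition 1 applies at every $k\le S$ and to all outputs. In particular, $n^*=\Omega(L\Phi(S))$. If $S\ge h+5+2\log_2L$, then $k\le h+1$ shows that every use of Proposition 2 above covers all outputs. ∎

### B.4 Proof of Theorem 2

Let $d=S-3$ and $q=\frac{(1-\gamma)g}{\gamma(1-g)}\in(0,1]$. Take a chain of $d$ states, starting at the initial state and followed by a state $y$. Add absorbing states $z_0$ and $z_1$. The reward is 1 at $z_1$ and 0 elsewhere. Let $c_s$ be a least likely logging action at $s$.

In the chain, $c_s$ advances with probability $q$ and otherwise stays put. Other actions lead to $z_0$. At $y$, in the MDP $M_\pm$, action $c_y$ leads to $z_1$ with probability $\frac12\pm x$, where
$$x=2\varepsilon/(\gamma Lg^d)\le1/4 .$$
Other actions at $y$ lead to $z_1$ with probability $\frac12$. The remaining probability goes to $z_0$.

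The best expected discount for crossing one chain state is $\gamma q/(1-\gamma+\gamma q)=g$. For any policy, the occupancies at $y$ are the same in both MDPs. Hence
$$v_+^\pi(\mu)+v_-^\pi(\mu)\le\gamma Lg^d,\qquad v_+^*(\mu)+v_-^*(\mu)=\gamma Lg^d+2\varepsilon .$$
No policy is $\varepsilon$-optimal in both, so a sound algorithm yields a test with errors at most $\delta$.

The logging policy crosses one chain state with probability at most
$$\frac{q/A}{1-(1-q)/A}=\frac q{A-1+q}=\frac{g^2}{\Lambda(g)} .$$
An episode thus contains $(y,c_y)$ with probability at most $A^{-1}g^{2d}\Lambda(g)^{-d}$, and never more than once. Each such observation contributes relative entropy at most $22x^2$. Therefore
$$\ln\frac1{4\delta}\le\frac{88\,m\varepsilon^2}{A\gamma^2L^2\Lambda(g)^d},$$
which is the stated bound. For the last assertion, take $g=\kappa/(2(\kappa-1))\in(1/2,3/4]$. ∎

## C Upper Bound Proofs

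We use two concentration inequalities.

- *Chernoff.* A sum of independent $[0,T]$-valued variables with total mean $a$ is below $a/2$ with probability at most $e^{-a/(8T)}$.
- *Bernstein* (Boucheron et al., 2013, Theorem 2.10). Suppose that $\mathbb E|X|^j\le\frac{j!}2vc^{j-2}$ for all integers $j\ge2$. Then the mean of $m$ independent copies deviates from $\mathbb EX$ by more than $\sqrt{2vx/m}+cx/m$ with probability at most $2e^{-x}$.

The next lemma is a standard form of the simulation lemma (Kearns and Singh, 2002).

**Lemma 3.** With probability at least $1-\delta/8$, both $|\hat r(s,a)-r(s,a)|$ and $\|\hat P(\cdot|s,a)-P(\cdot|s,a)\|_1$ are at most $\beta(s,a)$ at every pair. On this event, for every deterministic $\pi$, initial distribution $\mu'$ and $T\le\infty$,
$$|\hat v_T^\pi(\mu')-v_T^\pi(\mu')|\le L\sum_{t<T}\gamma^t\,\mathbb E^\pi_{\mu'}\beta(S_t,A_t).$$
The expectation may be taken in either model.

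*Proof.* Generate the data by reading successive entries of an i.i.d. list for each pair. For the first $j$ entries, the subgaussian bound and Hoeffding's inequality over the $2^S$ sets of states show that one of the two errors exceeds $\sqrt{\lambda/j}$ with probability at most $(2+2^S)e^{-\lambda/2}$. Sum over the pairs and over $j\le n$. Both errors are also always at most 2.

For the second assertion, subtract the Bellman recursions and unroll the difference in either model. Each step contributes at most $(1+\gamma L)\beta=L\beta$. ∎

### C.1 Proof of Theorem 3(a)

Put $S'=S$. Part (b) will reuse the argument with $S'=S-1$.

**Parameters.** Let $H$ be the least positive integer with $2L\gamma^H\le(1-\theta/L)\varepsilon$. Since $\gamma^\theta\le1-\theta/L$, we have $H\le H_+$. Minimality gives $\gamma^{H-1}\ge\varepsilon/(4L)$. Let $K=\min(S',H)$ and
$$(T,\zeta)=\begin{cases}(H,\ \theta\varepsilon/L)&\text{if }H\le S',\\ (H+\lceil L\rceil,\ \varepsilon/2)&\text{otherwise.}\end{cases}$$
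In both cases $2L\gamma^T\le\varepsilon-\zeta$ and $T=O(L\Xi)$. Define
$$b_t=A^{\min(t+1,S')},\qquad U=\sum_{t<T}\gamma^t\sqrt{b_t},\qquad \Sigma=\sum_{k=1}^K\gamma^{k-1}A^{k/2},\qquad Y=\frac{L\Sigma}{\theta\varepsilon}.$$
In the first case $U=\Sigma$, and in the second $U\le L\Sigma$. Together with $\gamma^{K-1}\ge\varepsilon/(4L)$, this gives
$$U\le\zeta Y,\qquad A^{K/2}\le2Y.\tag{5}$$
Write $m=uY^2$, where $u\ge1$ is chosen below.

**Importance sampling for a fixed policy.** Conditional on the past, every reward satisfies $\mathbb E|R|^j\le j!\,\mathbb Ee^{|R|}\le9\,j!$. By Lemma 1, $\mathbb EX^\pi=v_T^\pi(\mu)$ and
$$\mathbb E|\omega_tR_t|^j\le9\,j!\,b_t^{j-1}.\tag{6}$$
Since $b_t\le A^K$ for $t<T$, Minkowski's inequality gives
$$\mathbb E|X^\pi|^j\le9\,j!\,U^2(UA^{K/2})^{j-2}.$$
Apply Bernstein's inequality with $x=u/400$, and use (5). Except with probability $2e^{-u/400}$, the sample mean deviates by at most
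$$6U\sqrt{x/m}+UA^{K/2}x/m\le\zeta\big(6\sqrt{x/u}+2x/u\big)<\zeta/3.\tag{7}$$

**Few policies are uncertified.** Let $d^\pi(s,a)$ be the expected number of visits to $(s,a)$ in $T$ steps of $\pi$. Let $\bar d$ be its average over the deterministic policies. Then $\mathbb EN=m\bar d$.

If $m\bar d(s,a)\ge4T\lambda$, then $N(s,a)\ge m\bar d(s,a)/2$ except with probability $e^{-\lambda/2}$. At the other pairs, use $\beta\le2$. With probability at least $1-\delta/8$, we obtain
$$\beta(s,a)^2\le\frac{16T\lambda}{m\,\bar d(s,a)}\qquad\text{whenever }\bar d(s,a)>0.\tag{8}$$

Assume (8) and the event of Lemma 3. Define
$$\Gamma(\pi)=\sum_{s,a}d^\pi(s,a)\beta(s,a),\qquad \chi(\pi)=\sum_{s,a:\,\bar d(s,a)>0}\frac{d^\pi(s,a)}{\bar d(s,a)} .$$
The Cauchy–Schwarz inequality and (8) give $\Gamma(\pi)^2\le16T^2\lambda\chi(\pi)/m$.

Coupling step by step shows that the laws of the first $T$ state-action pairs in the two models are within total variation distance $\Gamma(\pi)/2$. Since $\sum_{t<T}\beta(S_t,A_t)\in[0,2T]$, it follows that $\hat\Gamma(\pi)\le2T\,\Gamma(\pi)$. Every uncertified policy thus belongs to
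$$\mathcal H=\Big\{\pi:\ \chi(\pi)>\frac{m\zeta^2}{576L^2T^4\lambda}\Big\}.$$

This set does not depend on the data. The average of $\chi$ over the deterministic policies is at most $SA$. By Markov's inequality,
$$|\mathcal H|\le A^S\cdot\frac{576\,SAL^2T^4\lambda}{m\zeta^2}.$$
Here $m\ge uA^K/4$ by (5), and $\zeta\ge\theta\varepsilon/L$. Moreover, $\ln Y=O(S\Xi)$, so $\lambda/u=O(S\Xi+\ell)$ uniformly in $u\ge1$. Hence
$$|\mathcal H|\le A^{S-K}e^{O(\Xi+\ell)} .$$

**Conclusion.** We can choose $u=O(\Xi(S-K+\ell))$ so that $m$ is an integer and $2|\mathcal H|e^{-u/400}\le\delta/8$. Lemma 3 controls the certified policies, and (7) controls those in $\mathcal H$. With probability at least $1-3\delta/8$, every estimate is therefore within $\zeta/3$ of $v_T^\pi(\mu)$. Since $|v^\pi-v_T^\pi|\le L\gamma^T$ and some deterministic policy is optimal, the output has suboptimality at most
$$2\zeta/3+2L\gamma^T<\varepsilon .$$

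It remains to bound $m$. If $A\gamma^2\ge3/2$, the geometric sum $\Sigma$ is within a constant factor of its largest term. Otherwise $L<8$, so the sum has $K=O(\Xi)$ terms. Since $S-K\le S-k$ for $k\le K$, in both cases
$$m=uY^2=O(\Xi^3\Phi(K)),\qquad n=mT=O(\Xi^4L\Phi(K)).\qquad∎$$

### C.2 Proof of Theorem 3(b)

If a trajectory visits every state, the last state it discovers is reachable from all the others. One long episode can therefore learn what happens from that state onward, and the last factor of $A$ in the weights is unnecessary.

**The design.** Choose $T,\zeta,m$ as above with $S'=S-1$, and put $\xi=\delta/(8mT)$. Perturb each component of the uniform mixture so that it plays a uniform action with probability $\xi$ at each step. Collect $m$ episodes of length $T$ and one episode of length $2TB$, with $B$ chosen below. Except with probability $\delta/8$, the short episodes coincide with episodes of the unperturbed mixture. We analyze them as such.

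**The estimator.** Step 1 of the algorithm is unchanged and uses only the short episodes. Let $\tilde M$ be the empirical model of the long episode. In a short episode, let $\tau$ be the first time at which $D_\tau=S$. In step 2, for $\tau\le t<T$, replace $\omega_t$ by $\omega_{\tau-1}$. Also replace $R_t$ by the mean reward of $\pi$ in $\tilde M$ at time $t-\tau$, starting from $S_\tau$.

Condition on $\tilde M$. The new weights are at most $b_t=A^{\min(t+1,S-1)}$, and the substituted rewards lie in $[-1,1]$. Apply Lemma 1 on $\{\tau>t\}$ and on each event $\{\tau=i\}$ with $i\le t$. This shows that (6), and hence (7), still hold. It also bounds the bias by
$$\sum_s\mathbb P^\pi(\tau<T,S_\tau=s)\,\max_{j\le T}|\tilde v_j^\pi(s)-v_j^\pi(s)|.\tag{9}$$

**The bias.** Let $\eta=\zeta/(15L(T+2SA+2S))$. Call $(\pi,s)$ *relevant* if the probability in (9) is at least $\eta$. On that event, every other state is visited before $s$. By the strong Markov property, $\pi$ then reaches $s$ from any state in fewer than $T$ steps with probability at least $\eta$.

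Call a state-action pair *frequent* if, for some relevant $(\pi,s)$, its expected number of visits in $T$ steps of $\pi$ from $s$ is at least $\eta$. From any state, this $\pi$ visits the pair within $2T$ steps with probability at least $\eta^2/T$. Each block of $2T$ steps of the long episode therefore contains the pair with conditional probability at least
$$(\xi/A)^{2T}\eta^2/T .$$

This positive number does not depend on the MDP. The counts of frequent pairs thus dominate binomial variables with means linear in $B$, while the parameter $\lambda$ of the long episode grows only as $\ln B$. So we can choose $B$, independently of the MDP, such that two things hold for the long episode with probability at least $1-\delta/4$: the event of Lemma 3 occurs, and $\beta\le\eta$ at all frequent pairs.

For relevant $(\pi,s)$, Lemma 3 then bounds the value error in (9) by $L\eta(T+2SA)$. The other states contribute at most $2LS\eta$ in total. Hence the bias is at most $\zeta/15$.

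With probability at least $1-3\delta/4$, all estimates are now accurate to $2\zeta/5$. The suboptimality is at most $4\zeta/5+2L\gamma^T<\varepsilon$. The number of episodes is $m+1=\tilde O(\Phi(\min(S-1,H_+)))$. ∎

### C.3 Proof of Theorem 4

Let $\tau_s$ be the hitting time of $s$, and let $V_s$ be the maximum of $\mathbb E^\pi_\mu[\gamma^{\tau_s}]$ over deterministic policies. Put
$$\eta=\frac{\varepsilon}{8SL^2},\qquad T=\big\lceil\log_A(2\Lambda_*^{S-1}/\eta^2)\big\rceil,$$
and choose $m\ge8A\Lambda_*^{S-1}\lambda/\eta^2$. Since $\Lambda_*\le AL$, we have $T=O(S\Xi)$, and the condition on $m$ can be met with $\lambda=O(S\Xi+\ell)$. This gives the stated sample size.

Suppose that $V_s\ge\eta$, and let $\pi$ attain $V_s$. The uniform policy may imitate $\pi$ until time $\tau_s$ and then choose $a$. By Lemma 2, an episode therefore contains $(s,a)$ with probability at least
$$\frac1A\,\mathbb E^\pi\big[A^{-\tau_s}\mathbb I\{\tau_s<T\}\big]\ge\frac{V_s^2\Lambda_*^{1-S}-A^{-T}}A\ge\frac{V_s^2\Lambda_*^{1-S}}{2A}.$$
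By the Chernoff bound, with probability at least $1-\delta/8$, all such pairs have $N(s,a)\ge2\lambda V_s^2/\eta^2$. For them, $V_s\beta(s,a)\le\eta$. At the other states, $V_s\beta(s,a)\le2\eta$ holds trivially.

Under any deterministic policy, the discounted occupancy of $s$ is at most $LV_s$. On the event of Lemma 3, every deterministic policy thus satisfies
$$|\hat v^\pi(\mu)-v^\pi(\mu)|\le2SL^2\eta=\varepsilon/4 .$$
With probability at least $1-\delta/4$, the plug-in policy has suboptimality at most $\varepsilon/2$. ∎
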